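# Reduced I/O Latency without Futures: Polylogarithmic Span Overhead on Known Task Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Futures let a task-parallel program start each I/O operation as soon as the operations it depends on have finished. A race-free fork-join program cannot always do so. Its syncs add dependences, and which of them are harmful is decided by latencies that are not known in advance. If the fork-join structure is fixed beforehand, the span can grow by a polynomial factor.

We show that the loss is only polylogarithmic if the program knows the dependence graph and sees how long its finished operations took. For every graph of $n$ operations, we give a deterministic race-free program that uses only spawn, sync and blocking I/O. For arbitrary latencies, every path in its execution carries $O(T_\infty\lg^6 n)$ latency, where $T_\infty$ is the latency on the critical path with futures. The program never polls, times out or cancels, and its bookkeeping takes polynomial work. A randomized version has expected span $T_\infty\lg^{O(1)}n$ with the bookkeeping included. On some graphs a factor of $\Omega(\lg n)$ is unavoidable.

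## 1 Introduction

A latency-hiding scheduler keeps processors busy while I/O operations are pending. Muller and Acar [2016] gave a work-stealing scheduler of this kind with a provable bound. Singer, Agrawal and Lee [2019] expressed I/O through futures and obtained an expected running time of $O(T_1/P+T_\infty\lg P)$ on $P$ processors, for work $T_1$ and span $T_\infty$. In both results, latency enters only through the span.

The span, however, depends on how the program is written. Consider four operations, where $c$ needs the results of $a$ and $b$, and $d$ needs only that of $b$. Futures express these dependences exactly. A race-free fork-join program must add one, for instance by making $d$ wait for $a$, and this doubles the span if $a$ and $d$ turn out to be the slow operations. Fork-join programs are easier to reason about and to check for races [Feng and Leiserson 1997]. It is therefore natural to ask how much latency can be hidden only with futures.

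The closest earlier work is by Salamon and Galpin [2009]. They showed that a fork-join structure chosen without knowledge of the durations has no constant bound on its slowdown. Their upper bound, from running the graph level by level, is the ratio of the longest duration to the shortest. That ratio can be enormous for I/O.

In this work, the program chooses its structure as it runs. Its only feedback is the latency of operations that have finished *and have been joined with it*. This feedback is weak. By the time a branch learns that an operation was slow, it has already waited for it, and parallel branches cannot warn one another. We prove that the feedback nevertheless suffices for a slowdown of $O(\lg^6 n)$ on every known graph of $n$ operations, whatever the latencies. We know of no earlier polylogarithmic bound for general graphs and unknown latencies. The result concerns span: the program does polynomial extra work and is not work-efficient.

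The intuition is as follows. Suppose a sync makes an operation $w$ wait for a slow, unrelated operation $u$. Little is lost if most of the operations that depend on $w$ also depend on $u$, since those had to wait anyway. We therefore group operations whose sets of not-yet-delayed successors are similar. Each wait halves such a set, so about $\lg n$ waits certify one more slow operation on a true dependence chain.

The main difficulty is that latencies come in many sizes. Each size needs its own grouping, and the groupings must be nested. Losing a constant factor at each of $\lg n$ scales would give a polynomial bound. We keep moving the group boundaries, so that each scale wastes only an $O(1/\lg n)$ fraction of the time, plus an additive term.

**Summary of contributions:**

- For every known graph, we give a deterministic race-free fork-join program that observes latencies and does polynomial work (Section 3). Each path in its execution carries $O(T_\infty\lg^6 n)$ latency (Theorem 8).
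- A randomized version has expected span $T_\infty\lg^{O(1)}n$ when every instruction is counted (Theorem 9).
- On some graphs, every race-free fork-join program that observes latencies has slowdown $\Omega(\lg n)$, even with randomization and asynchronous I/O (Theorem 10).

## 2 Preliminaries

This section defines the computations, the programs that execute them, and the cost of an execution.

**Task Graphs:** A *task graph* is a partial order $\preceq$ on $n\ge2$ operations. We call $u$ a *predecessor* of $v$ if $u\prec v$. Each operation $v$ has a positive integer *latency* $\ell(v)$. The program knows the order but not the latencies. From now on, $T_\infty$ denotes the largest total latency of a chain. Operations are black boxes, so they may equally be computations of unknown duration.

**Parallel Control Constructs:** A *fork-join program* creates parallelism only with `spawn` and `sync`, so its instructions are ordered in a series-parallel way. As in the IO futures library of Singer, Agrawal and Lee, the program *issues* an operation and waits for it with `get`. The I/O is *synchronous* if the `get` directly follows the issue. A program *implements* a task graph if:

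- it issues each operation exactly once and waits for it; and
- whenever $u\prec v$, a `get` on $u$ precedes the issue of $v$.

The program is *race-free* if logically parallel instructions do not communicate. It is *timed* if `get` also reports the operation's latency. For synchronous I/O this corresponds to reading a clock twice. There is no other access to timing, and in particular no polling, timeout or callback.

Race-free timed programs thus have the following *locality property*. Fix the random bits, and take two latency assignments that differ only on a set $S$. If an instruction of one execution is not preceded by a `get` on a member of $S$, then it occurs in the other execution with the same preceding instructions.

**Execution DAG:** Following Muller and Acar, we add a *heavy* edge of weight $\ell(v)$ from the issue of $v$ to each `get` on $v$. The *span* is the longest weighted path when all other edges have weight one. The *latency span* counts only the heavy edges. The *slowdown* is the latency span divided by $T_\infty$.

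With general futures the slowdown is 1: create one future per operation, and let it wait for its predecessors.

## 3 The Program

This section describes a race-free timed program with synchronous I/O. Let $L$ be the least positive integer with $2^L\ge 2^{20}nL^6$. Then $L=O(\lg n)$ and $\lg n\le L-1$. Put
$$p=\frac1{16L},\qquad \eta=\frac1{2^9L^2}.$$

### Phases

The program runs a sequence of *phases* until all operations are done. Each phase has a guess $g$ for $T_\infty$. The first guess is 1. The next guess is the larger of $2g$ and the largest latency seen in the phase.

Within a phase, $V$ denotes the set of operations left over from earlier phases, and predecessors and chains are taken in $V$. Put
$$\tau=\lceil g/n\rceil,\qquad N=2\min\{g,n\}.$$
The *length* of an operation is $\mathrm{len}(v)=\lceil \ell(v)/\tau\rceil$. We have $\tau N\le4g$. If $g\ge T_\infty$, every chain has total length at most $N$: the total is at most $g$ when $g\le n$, and at most $g/\tau+n\le 2n$ otherwise.

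Let $H$ be the least power of two that is at least $2^{19}L^6N$. Then $H\le2^L$. The integers $0,\dots,H-1$ are called *steps*. Steps are only labels, and the program never sleeps. An *interval of scale $j$* is a set of steps of the form $[k2^j,(k+1)2^j)$.

### The Recursion

A phase is the call $\mathrm{Run}(V,[0,H),\emptyset)$ in Figure 1. Each call has a *territory* $X\subseteq V$, an interval $I$, and a *log* $D$. The log is a set of finished operations. It records the length of each operation $u$ in it and the step $s(u)$ at which $u$ was performed. Finished operations remain in the territories.

```
Run(X, I, D):
  if I is a single step t:
    if s(u) + len(u) <= t for every u in D:
      for each v in X \ D whose predecessors are all in D:
        spawn { perform v; record s(v) = t and len(v) }
      sync
      add the new records to D
    return D
  partition X into clusters
  for each cluster C:
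    spawn { D'   = Run(C, first half of I, D)
            D[C] = Run(C, second half of I, D') }
  sync
  return the union of the logs D[C]
```

*Figure 1. One phase. Logs are passed by value.*

For each interval $I$, the territories of the calls for $I$ partition $V$. If $I$ has positive scale, so do their clusters, which we call the *clusters of $I$*. These are the territories for both halves of $I$. Logically parallel calls have disjoint territories.

### Forming the Clusters

An operation is *slow at scale $j$* if its length exceeds
$$\theta_j=\frac{2^j}{8L}.$$
A scale $j\ge1$ is *active* if $\theta_j<N$. At the larger, inactive scales, the only cluster is $V$.

Fix an active scale and a log $D$. The *level* $\lambda_D(v)$ is the largest size of a chain of slow operations of $D$ that are all $\preceq v$. The *outlook* of $v$ is
$$A_D(v)=\{y\in V: y\succeq v,\ \lambda_D(y)=\lambda_D(v)\}.$$
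It consists of $v$ and those successors that are not known to be delayed more than $v$. We compare outlooks by the Jaccard distance
$$\delta(u,w)=1-\frac{|A_D(u)\cap A_D(w)|}{|A_D(u)\cup A_D(w)|},$$
which satisfies the triangle inequality [Levandowsky and Winter 1971].

For each active scale, every operation $w$ has a *weight* $\omega(w)$, which is 1 when the phase begins. A call at that scale sets $U=X$ and repeats the following until $U$ is empty.

1. Pick $z\in U$, and let $B_i=\{v\in U:\delta(z,v)\le i\eta\}$.
2. Find the least even $i\ge0$ with $\omega(B_{i+2})\le(1+p)\,\omega(B_i)$.
3. *Mark* the operations of $B_{i+2}\setminus B_i$. Make $B_{i+1}$ a cluster and remove it from $U$.

The call then updates the weight of each $w\in X$:
$$\omega(w)\leftarrow\begin{cases}1+2\omega(w)/(1+p)&\text{if this call marked } w,\\ 1+\omega(w)/(1+p)&\text{otherwise.}\end{cases}$$
An operation that often lies near a boundary becomes heavy, and later boundaries avoid it. A call touches only the weights in its own territory, so the updates cause no races.

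## 4 Analysis

We first bound the cost of one phase. We then use a potential function to show that a phase with $g\ge T_\infty$ performs all remaining operations.

### The Cost of a Phase

Let $D(w,t)$ be the log passed to the call for step $t$ whose territory contains $w$. Let $D(w,H)$ be the final log of the phase. Put $s(v)=\infty$ if the phase does not perform $v$.

**Lemma 1.** *Each operation is performed at most once. Moreover:*

*(a) $D(w,t)\subseteq D(w,t+1)$.*

*(b) The call for $[a,b)$ whose territory contains $w$ receives the log $D(w,a)$.*

*(c) For $t<H$, we have $u\in D(w,t)$ if and only if $s(u)<t$ and $u,w$ share a cluster of the smallest interval containing $s(u)$ and $t$.*

*Proof.* By induction on the recursion, the log passed to a call holds exactly the operations of this phase that precede the call in the execution DAG.

Take steps $s<t$, and let $I$ be the smallest interval containing both. They lie in different halves of $I$. Consider the call for $s$ that contains $u$ and the call for $t$ that contains $w$. If $u,w$ share a cluster of $I$, the first call precedes the second. Otherwise they descend from different clusters of one call and are parallel. Distinct calls for the same step are also parallel.

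Taking $u=w$ gives (a) and shows that no operation is repeated. The general case gives (c). Part (b) holds because a log is passed unchanged to the first half of an interval. ∎

An operation is performed only when its predecessors are in the log, so all dependences are respected.

**Lemma 2.** *The latency span of a phase is $O(gL^6)$ plus the largest latency seen in the phase.*

*Proof.* If $u$ comes before $v$ on a path of the execution DAG, then $u\in D(v,s(v))$. The test in Figure 1 gives $s(u)+\mathrm{len}(u)\le s(v)$. Hence the operations on a path, other than the last, have total length at most $H$. Their total latency is at most $\tau H=O(gL^6)$. ∎

### The Potential Function

At each active scale $j$, define
$$\phi_D(v)=L\,\lambda_D(v)+\lg\frac{n}{|A_D(v)|}.$$

**Lemma 3.** *Let $D\subseteq D'$ be logs.*

*(a) If $u\preceq w$, then $\phi_D(u)\le\phi_{D'}(w)$.*

*(b) If $u\preceq v\preceq w$ and $\phi_D(w)-\phi_D(u)<\eta$, then $A_D(w)\subseteq A_D(v)\subseteq A_D(u)$ and $|A_D(w)|>(1-\eta)|A_D(u)|$.*

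*(c) If $u\in D'\setminus D$ is slow and $|A_D(u)\cap A_D(w)|\ge|A_D(w)|/2$, then $\phi_{D'}(w)\ge\phi_D(w)+1$.*

*(d) If $g\ge T_\infty$, then $0\le\phi_D(v)\le16L^2N/2^j$.*

*Proof.* The second term of $\phi$ lies in $[0,L-1]$. So whenever the level rises, the potential rises by at least 1.

(a) Clearly $\lambda_D(u)\le\lambda_{D'}(w)$. Suppose they are equal. Every $y\in A_{D'}(w)$ then satisfies
$$\lambda_D(u)\le\lambda_D(y)\le\lambda_{D'}(y)=\lambda_D(u).$$
Hence $A_{D'}(w)\subseteq A_D(u)$.

(b) The three levels are equal because $\eta<1$. The inclusions follow as in (a), and $|A_D(w)|/|A_D(u)|>2^{-\eta}\ge1-\eta$.

(c) The two outlooks intersect, so $\lambda_D(u)=\lambda_D(w)$. Under $D'$, every $y\succeq u$ has a larger level than this. Thus either the level of $w$ rises, or $A_{D'}(w)\subseteq A_D(w)\setminus A_D(u)$ and the outlook loses at least half its members.

(d) Levels are at most $N/\theta_j$, which exceeds 1 at an active scale. So $\phi_D(v)\le 2LN/\theta_j$. ∎

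### Properties of the Clusters

Let $u\preceq w$, and let $I$ be an interval of active scale. Consider the call for $I$ whose territory $X$ contains $w$, and let $D$ be its log. We say that $I$ *splits* $(u,w)$ if $\phi_D(w)-\phi_D(u)<\eta$, and yet some $v\in X$ with $u\preceq v\preceq w$ lies outside the cluster of $w$.

The rest of the analysis uses the clustering rule only through the next lemma.

**Lemma 4.** *At every active scale:*

*(P1) If a call with log $D$ puts $u$ and $w$ in one cluster, then $|A_D(u)\cap A_D(w)|\ge|A_D(w)|/2$.*

*(P2) Among any $q$ consecutive intervals, at most $q/(8L)+6L$ split a given pair.*

*Proof.* The sets $B_i$ selected during a call are disjoint, so the marked operations have total weight at most $p\,\omega(X)$. The update therefore increases $\omega(X)$ by at most $|X|$. Over all calls for one interval, the total weight grows by at most $n$. Hence it is at most $n(H+1)\le2^{2L}$ after any number of intervals. Every weight is at least 1.

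The index selected in step 2 thus satisfies $(1+p)^{i/2}\le2^{2L}$. Since $\lg(1+p)\ge p$, we get $i\le64L^2$. A cluster has diameter at most $2(i+1)\eta<1/2$, which gives (P1).

Suppose $I$ splits $(u,w)$, with $v$ as in the definition. Lemma 3(b) gives $\delta(v,w)<\eta$. Consider the first cluster $B_{i+1}$ that takes one of $v$ and $w$. It does not take the other, so by the triangle inequality both lie in $B_{i+2}\setminus B_i$. Hence $w$ is marked.

If $w$ is marked $Z$ times in $q$ consecutive intervals, its weight afterwards is at least $2^Z(1+p)^{-q}$. Therefore
$$Z\le q\lg(1+p)+2L\le 2pq+2L,$$
which gives (P2). ∎

### Accounting for Every Step

Assume $g\ge T_\infty$, and suppose for a contradiction that the phase leaves some operation unperformed. Let $z$ be a minimal such operation.

If $v$ is performed or $v=z$, let $r(v)$ be the least $t\le H$ for which $D(v,t)$ contains all predecessors of $v$. It exists, and $r(v)\le s(v)$.

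Build a chain backwards from $z$. From an operation $y$ with $r(y)>0$, move to a predecessor $x\notin D(y,r(y)-1)$. Since $x\in D(y,r(y))$, we have
$$r(x)\le s(x)<r(y).$$
The process ends at an operation with $r=0$. For $0\le t\le H$, let $x_t$ be the greatest operation of this chain with $r(x_t)\le t$, and let $D_t=D(x_t,t)$. Then $x_0\preceq x_1\preceq\dots\preceq x_H$.

**Lemma 5.** *For each interval $I$ of positive scale, all $x_t$ with $t\in I$ lie in one cluster of $I$. Also, $D_0\subseteq D_1\subseteq\dots\subseteq D_H$.*

*Proof.* Let $0<t<H$, and let $I_t$ be the interval whose second half begins at $t$. We claim that $x_{t-1}$ and $x_t$ share a cluster of $I_t$.

If they are different operations, then $x_{t-1}\in D(x_t,t)\setminus D(x_t,t-1)$. By Lemma 1(c), they share a cluster of the smallest interval $I'$ containing $s(x_{t-1})$ and $t$. If $t-1$ were in the second half of $I'$, the same lemma would put $x_{t-1}$ in $D(x_t,t-1)$. So $I'=I_t$, proving the claim.

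Any interval containing $t-1$ and $t$ contains $I_t$, and the clusters of $I_t$ refine its clusters. This gives the first statement. By the claim and Lemma 1(a,b),
$$D_t=D(x_{t-1},t)\supseteq D_{t-1}.$$
Finally, $D_H$ contains every log of the phase. ∎

At each active scale put $\Phi_t=\phi_{D_t}(x_t)$. By Lemmas 3(a) and 5, $\Phi_t$ never decreases. We use it to identify the places where time can be lost.

- An interval $[a,b)$ of active scale is *critical* if $\lfloor\Phi_b/\eta\rfloor>\lfloor\Phi_a/\eta\rfloor$ at that scale.
- For each active scale $i$, cut $[0,H)$ at both ends of every critical interval of scale at least $i$. The pieces are the *blocks* of scale $i$. An interval of scale $i$ inside the block $[e,f)$ is *unlucky* if it splits $(x_e,x_f)$.
- A step $t$ is *early* if $0\le t-c<\theta_j-1$, where $c$ is the first step in the second half of some interval of scale $j\ge1$.

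Each block of scale $i$ is a union of intervals of that scale, and the blocks of scale $i$ refine those of scale $i+1$.

**Lemma 6.** *Every step $t\ne s(x_t)$ is early, or lies in a critical interval, or lies in an unlucky interval.*

*Proof.* **Case 1: $t<s(x_t)$.** Here $x_t$ is ready but is held up by another operation. All its predecessors are in $D_t$, yet it is not performed at step $t$. So some $u\in D_t$ has $s(u)+\mathrm{len}(u)>t$.

Let $I=[a,b)$ be the smallest interval containing $s(u)$ and $t$. Let $j$ be its scale and $c$ the first step of its second half. If $\mathrm{len}(u)\le\theta_j$, then $c\le t<c-1+\theta_j$, and $t$ is early.

Otherwise $u$ is slow at scale $j$, and this scale is active because $\theta_j<\mathrm{len}(u)\le N$. By Lemmas 1(c) and 5, the operations $u$, $x_t$ and $x_a$ share a cluster of $I$. By Lemma 1(b), that cluster was formed with the log $D_a$. We have $u\notin D_a$, since $s(u)\ge a$, and $u\in D_t\subseteq D_b$. Now (P1) and Lemma 3(a,c) give
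$$\Phi_b\ge\phi_{D_b}(x_a)\ge\Phi_a+1.$$
So $I$ is critical.

**Case 2: $t>s(x_t)$.** Here $x=x_t$ has been performed, but the next operation $y$ of the chain has not learned of it. Indeed $t<r(y)$ and $x\notin D(y,r(y)-1)$, so $x\notin D(y,t)$.

By Lemma 1(c), some interval containing $s(x)$ and $t$ has $x$ and $y$ in different clusters. Let $I=[a,b)$ be the largest such interval. Its scale $j$ is active. We have $x\in D(y,b)$: either $b=H$, or the smallest interval containing $s(x)$ and $b$ is larger than $I$ and Lemma 1(c) applies. Hence $t<r(y)\le b$.

Suppose that no interval containing $t$ is critical or unlucky. For each active scale $i$, let $J_i$ be the interval and $[e_i,f_i)$ the block that contain $t$. Put
$$Z_i=\{x_k:e_i\le k\le f_i\}.$$
These sets grow with $i$, and $Z_j$ contains both $x=x_t$ and $y=x_{r(y)}$. We show by downward induction that $Z_i$ lies in one cluster of $J_i$. Since $J_j=I$, this is a contradiction.

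First, $Z_i$ lies in one territory for $J_i$. At the largest active scale the only territory is $V$. At smaller scales this follows from $Z_i\subseteq Z_{i+1}$ and the induction hypothesis.

Write $[e,f)$ for the block $[e_i,f_i)$, and let $k$ be the first step of $J_i$. The territory contains $x_k$, so its call has the log $D_k$. A critical interval of scale $i$ is a block by itself, and $J_i$ is not critical. So $[e,f)$ contains no critical interval of scale $i$, and $\Phi_f-\Phi_e<\eta$ at that scale. Since $D_e\subseteq D_k\subseteq D_f$, Lemma 3(a) gives
$$\phi_{D_k}(x_f)-\phi_{D_k}(x_e)\le\Phi_f-\Phi_e<\eta.$$
The interval $J_i$ does not split $(x_e,x_f)$. Hence all of $Z_i$ lies in the cluster of $x_f$, completing the induction. ∎

**Lemma 7.** *A phase with $g\ge T_\infty$ whose clusters satisfy (P1) and (P2) performs all of $V$.*

*Proof.* Suppose not, and count the steps using Lemma 6. There are at most $L$ positive scales. Put $M=16L^2N/\eta=2^{13}L^4N$.

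- At most $N$ steps have $t=s(x_t)$, since a chain has at most $N$ operations.
- An interval of scale $j$ accounts for at most $\theta_j$ early steps. This gives $H/(8L)$ per scale and $H/8$ in all.
- By Lemma 3(d), scale $j$ has at most $M/2^j$ critical intervals. Critical intervals thus cover at most $LM$ steps.
- An active scale $j$ has at most $1+4M/2^j\le5M/2^j$ blocks, using $2^j<8LN\le M$. Apply (P2) to each block. The unlucky intervals of this scale cover at most $H/(8L)+30LM$ steps. This gives $H/8+30L^2M$ in all.

Therefore $H\le H/4+32L^2M$. But $32L^2M=2^{18}L^6N\le H/2$, a contradiction. ∎

**Theorem 8.** *Every task graph with $n\ge2$ operations is implemented by a deterministic, race-free, timed fork-join program with synchronous I/O. For all latencies, the program has latency span $O(T_\infty\lg^6n)$ and does $n^{O(1)}$ work, counting arithmetic on latencies at unit cost.*

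*Proof.* The first guess that is at least $T_\infty$ is at most $2T_\infty$. By Lemmas 4 and 7, the program ends no later than that phase. The guesses at least double, so they sum to $O(T_\infty)$.

The largest latency of a phase is at most the next guess, and is at most $T_\infty$ in the last phase. Lemma 2 now gives the bound on the latency span.

Each phase performs the minimal operations of $V$ at step 0, so there are at most $n$ phases. A phase has fewer than $2Hn$ calls, where $H=O(n\lg^6n)$. Each call does polynomial work. ∎

### Including the Bookkeeping in the Span

The rule of Section 3 forms clusters one at a time, which adds a polynomial term to the span. Randomization removes this term.

At an active scale, let each call draw $5L$ fresh, independent, uniformly random orderings of $V$. The *signature* of $v$ lists the first element of $A_D(v)$ in each ordering. The clusters are the classes of operations in $X$ with equal signatures. No weights are needed.

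**Theorem 9.** *With this rule, for all latencies fixed independently of the random bits, the program has expected latency span $O(T_\infty\lg^6n)$, expected span $T_\infty\lg^{O(1)}n$, and polynomial work.*

*Proof.* Reveal the random choices of a phase interval by interval, taking each interval before its subintervals and its first half before its second. The territories and logs for an interval are then determined before its orderings are drawn.

Two outlooks have the same first element with probability $1-\delta$. A pair whose outlooks violate the inequality in (P1) has $\delta>1/2$, so it gets equal signatures with probability at most $2^{-5L}$. There are at most $2^{3L}$ choices of interval and pair. Hence (P1) fails with probability at most $2^{-2L}$.

By Lemma 3(b), an interval can split $(u,w)$ only if $|A_D(w)|>(1-\eta)|A_D(u)|$, the set $A_D(w)$ is contained in $A_D(u)$, and in some ordering the first element of $A_D(u)$ lies outside $A_D(w)$. The conditional probability of a split is thus at most $5L\eta\le p$. The number $Z$ of splits in $q$ consecutive intervals satisfies
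$$\mathbb E[2^Z]\le(1+p)^q\le2^{2pq}.$$
By Markov's inequality, $\Pr[Z>2pq+6L]\le2^{-6L}$. Over all scales, there are at most $n^2H^2\le2^{4L}$ choices of a pair and a run of consecutive intervals. Hence (P2) fails with probability at most $2^{-2L}$.

Once $g\ge T_\infty$, each further guess is exactly twice the previous one. By Lemma 7, each such phase leaves work undone with probability at most $2^{1-2L}\le1/4$. The expected sum of the guesses is therefore $O(T_\infty)$, and the latency bound follows as before.

Levels are longest-path values, computable by repeated $(\max,+)$ matrix squaring. Outlooks, orderings, signatures, clusters and unions of logs need only standard parallel loops, reductions, sorting and random permutation. So a call's own instructions have polynomial work and polylogarithmic span. A path in a phase meets at most one call per interval, and hence fewer than $2H=O(gL^6)$ calls. Summing over the phases gives the bound on the span. The number of calls is polynomial, as in Theorem 8. ∎

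## 5 Lower Bounds

This section answers two questions: whether the slowdown can be constant, and whether timing is needed. We use the fact that a series-parallel order has no four elements whose only relations are $a<c$, $b<c$ and $b<d$ [Valdes, Tarjan and Lawler 1982].

If those three relations hold, one of the pairs $\{a,b\}$, $\{a,d\}$, $\{c,d\}$ is therefore ordered. Each of $a<b$ and $c<d$ implies $a<d$, and $d<a$ implies $b<a$. Consequently,
$$b<a,\quad\text{or}\quad a<d,\quad\text{or}\quad d<c.\tag{1}$$

### The Slowdown Cannot Be Constant

**Theorem 10.** *For every $h\ge1$ there is a task graph with fewer than $4\cdot3^h$ operations on which every race-free timed fork-join program has expected slowdown at least $h/6$ for some fixed latencies. This holds even for randomized programs with asynchronous I/O.*

*Proof.* Let $G_0$ be a single operation, its own root. To build $G_h$, take three copies of $G_{h-1}$ with roots $a,c,d$. Add operations $b,a',b',d'$ and the dependences
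$$a'\prec a,\quad b'\prec b,\quad d'\prec d,\quad a\prec c,\quad b\prec c,\quad b\prec d.$$
Finally add a root that precedes everything. The size is $n=(7\cdot3^h-5)/2$. In each of the pairs $(b',a)$, $(a',d)$, $(d',c)$, the first operation is incomparable with the whole copy rooted at the second.

Choose one of these pairs uniformly and call it $(u_1,y_1)$. Repeat inside the copy rooted at $y_1$, and continue until $(u_h,y_h)$ is chosen. Let $\ell_i$ give latency $n$ to $u_1,\dots,u_i$ and latency 1 to all other operations. The $u_i$ are pairwise incomparable, so $T_\infty\le2n$ under $\ell_h$.

Fix the program's random bits. Say that $i$ *succeeds* if, under $\ell_{i-1}$, a `get` on $u_i$ precedes the issue of $y_i$. The assignment $\ell_{i-1}$ does not depend on the $i$th choice. Apply (1) to the issues of $a,b,c,d$ in the copy where that choice is made. The issues of $b$, $a$ and $d$ follow a `get` on $b'$, $a'$ and $d'$ respectively. So $i$ succeeds with probability at least $1/3$.

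Suppose $i$ succeeds. The assignments $\ell_h$ and $\ell_{i-1}$ differ only at $u_i$ and inside the copy rooted at $y_i$. No `get` on an operation of that copy can precede the issue of $y_i$. If, under $\ell_h$, no `get` on $u_i$ preceded it either, then locality would give the same under $\ell_{i-1}$, a contradiction.

Hence under $\ell_h$ a `get` on $u_i$ precedes the issue of $y_i$, and so the issue of every later $u_k$. The heavy edges of all successful $u_i$ therefore lie on one path. The expected latency span is at least $nh/3$. Averaging also over the program's random bits, some fixed assignment has expected slowdown at least $h/6$. ∎

### Timing Is Needed

For comparison with Theorem 8, we record a simple quantitative form of Salamon and Galpin's observation that fixed structures have unbounded slowdown. We make no attempt to optimize the exponent.

**Proposition 11.** *For $n=4^h$ there is a task graph with $n$ operations on which every fixed fork-join structure with synchronous I/O has slowdown at least $n^{0.2}/2$ for some latencies.*

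*Proof.* Let $F_0$ be one operation. Let $F_h$ consist of four copies $F^a,F^b,F^c,F^d$ of $F_{h-1}$, with all of $F^a$ preceding all of $F^c$, and all of $F^b$ preceding all of $F^c$ and $F^d$. We claim that every series-parallel extension of $F_h$ has a chain of at least $(4/3)^h$ operations that are pairwise incomparable in $F_h$.

By induction, take such a chain of size $k=\lceil(4/3)^{h-1}\rceil$ in each copy. Put $e=\lfloor(k-1)/3\rfloor$. Let $c,d,a,b$ be the operations at positions $1$, $1+e$, $1+2e$, $1+3e$ of the corresponding chains. One of the relations in (1) holds in the extension. Join the prefix ending at its smaller member to the suffix starting at its larger member. This is a chain of size $k+e+1\ge4k/3$ within two unrelated copies, proving the claim.

Give these operations latency $n$ and the others latency 1. Then $T_\infty\le2n$, while the latency span is at least $n(4/3)^h\ge n^{1.2}$. ∎

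## 6 Related Work

**Latency Hiding and Futures:** Muller and Acar [2016] and Singer, Agrawal and Lee [2019] schedule a given program with latencies. The latter build on the proactive work stealing of Singer, Xu and Lee [2019]. We use their weighted DAG model, but study the span that the choice of constructs imposes. Blelloch and Reid-Miller [1997] used futures to reduce the span of particular tree algorithms.

**Series-Parallel Slowdown:** Van Gemund [1997] conjectured that imposing a series-parallel structure costs at most a factor of two. Salamon and Galpin [2009] disproved the version in which the structure may not depend on the durations, and conjectured a factor of $4/3$ for known durations. González-Escribano, van Gemund and Cardeñoso-Payo [2009] studied the loss experimentally. Marlow et al. [2016] extract a series-parallel structure at compile time in order to overlap data fetches. In all of this work, the structure is chosen before execution.

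**Task Graphs on Fork-Join Platforms:** Nabbit [Agrawal, Leiserson and Sukha 2010] runs arbitrary task graphs in Cilk by keeping an atomic counter at each task. Parallel branches communicate through these counters, so such programs are outside our model and avoid the lower bounds of Section 5.

**Sources of the Techniques:** The deterministic rule combines ball growing [Awerbuch 1985] with iterative reweighting in the style of Welzl [1988]. The signatures are min-hashes [Broder 1997], which Cohen [1997] applied to reachability sets. Grouping vertices by the random pivots they reach is also used in parallel graph algorithms [Schudy 2008; Fineman 2018]. Tracing a chain backwards to account for lost time goes back to Graham [1966]. Our contribution is to cluster by outlooks that change with the observed latencies, and to analyze all latency scales together.

## 7 Conclusion

For a known task graph and arbitrary latencies, futures improve the span by at most a polylogarithmic factor over race-free fork-join programs that may time their I/O and do polynomial extra work. The worst-case slowdown lies between $\Omega(\lg n)$ and $O(\lg^6n)$. We leave open the right exponent, whether near-linear work suffices, and what is possible when the graph itself is revealed during execution.
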